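\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cY}{\mathcal Y}\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}\newcommand{\cG}{\mathcal G}\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\widetilde O}\newcommand{\tg}{\widetilde g}\newcommand{\hg}{\widehat g}
\newcommand{\tPhi}{\widetilde\Phi}\newcommand{\he}{\widehat\epsilon}
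\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\lse}{lse}\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{A sample-reusing smoothing framework for nonconvex minEmax problems
with $\widetilde O(\epsilon^{-3})$ sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of samples needed to find a stationary point of a
minimization--expectation--maximization (minEmax) problem. The smoothing method of Liu, Khan,
Mancino-Ball and Xu draws $O(\epsilon^{-5})$ samples for an $\epsilon$-scaled stationary point
and $\tO(\epsilon^{-6})$ for an $(\epsilon,\epsilon)$-Goldstein stationary point. General
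methods for weakly convex problems draw $O(\epsilon^{-4})$. Under the assumptions of Liu et al.,
we prove that $\tO(\epsilon^{-3})$ samples suffice for both notions. This is the rate that
variance reduction attains when there is no maximum at all. The bound is independent of the
dimension of the outer variable, polylogarithmic in the smoothing parameter and the Goldstein
radius, and nearly linear in the metric entropy of the inner feasible set. The iteration
complexities also drop, from $O(\epsilon^{-3})$ and $\tO(\epsilon^{-4})$ to
$\tO(\epsilon^{-5/2})$ and $\tO(\epsilon^{-3})$. Our method applies variance reduction to a convex
set that nearly contains all possible gradients, and it uses this set to denoise gradients
computed from reused samples.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the minEmax problem
\begin{equation}\label{eq:P}
\min_{y\in\RR^{m_1}}\Big\{g(y):=\varphi(y)+\EE_{x\sim\PP}\Big[\max_{z\in\cZ}\Psi(y,z;x)\Big]\Big\},
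\tag{P}
\end{equation}
where the distribution $\PP$ on $\cX$ is known only through independent samples. We work under
the assumptions of \citet{liu2025}, writing $l$ and $\rho$ for their constants $l_\Psi$ and
$L_\Psi$. All gradients are taken with respect to $y$.

\begin{assumption}\label{ass:1}
The set $\cZ\subset\RR^{m_2}$ is nonempty and compact. The function $\varphi$ is proper, closed
and convex, its proximal mapping is available, and $\cY:=\operatorname{dom}\varphi$ is compact.
The function $\Psi$ is measurable and is integrable in $x$. Both $\Psi$ and $\nabla\Psi$ are
continuous in $(y,z)$.
\end{assumption}

\begin{assumption}\label{ass:2}
There are $l,\rho>0$ such that, for all $x\in\cX$, $y,y'\in\cY$ and $z,z'\in\cZ$,
\begin{gather*}
\|\nabla\Psi(y,z;x)\|\le l,\qquad |\Psi(y,z;x)-\Psi(y,z';x)|\le l\|z-z'\|,\\
\|\nabla\Psi(y,z;x)-\nabla\Psi(y',z;x)\|\le\rho\|y-y'\|.
\end{gather*}
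\end{assumption}

For a probability measure $\zeta$ on $\cZ$ and $\mu>0$, the log-mean-exp (LME) smoothing of
\eqref{eq:P} is
\begin{equation}\label{eq:lme}
\tPhi(y,\mu;x):=\mu\log\EE_{z\sim\zeta}\big[e^{\Psi(y,z;x)/\mu}\big],\qquad
\tg(y,\mu):=\varphi(y)+\EE_{x\sim\PP}\big[\tPhi(y,\mu;x)\big].
\end{equation}
The SSPG method of \citet{liu2025} takes proximal gradient steps on $\tg$, with a new minibatch
at every step. Its sample complexity is $O(\mu^{-1}\epsilon^{-4})$. Scaled stationarity requires
$\mu\le\epsilon$, and their Goldstein guarantee uses $\mu\approx\epsilon^2$. Standard variance
reduction gives $O(\mu^{-1}\epsilon^{-3})$. The factor $\mu^{-1}$ remains because a very small
change in $y$ can move the inner maximizer, and with it the gradient.

Our starting point is that the \emph{set} $\{\nabla\Psi(y,z;x):z\in\cZ\}$ is $\rho$-Lipschitz in
$y$, whatever the maximizer does. The average over $x$ of its symmetric convex hull can therefore
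be tracked by variance reduction, with no dependence on $\mu$. This average does not determine the
gradient, but it has small Gaussian width. To locate the gradient inside it, we reuse stored
samples, add Gaussian noise to prevent overfitting, and remove most of that noise by projection.

\subsection{Applications}
In the dual form of Wasserstein distributionally robust optimization (WDRO), one has
$y=(\theta,\lambda)$ and $\Psi(y,z;x)=\ell(\theta,z)-\lambda d(x,z)$, where $\ell$ is a loss and
$d$ is a transport cost; see \citet{liu2025}. Here $m_2$ is the dimension of a data point, and
$m_1-1$ is the number of model parameters, which can be much larger. Finite sets $\cZ$ occur in
WDRO on a grid, in multiclass hinge losses with smooth scores, and in adversarial training against
a finite family of transformations. For these problems our sample bound is logarithmic in $|\cZ|$.

\subsection{Contributions}
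Let $H$ denote the metric entropy of $\cZ$ at scale $\Theta(\epsilon^2)$, defined in
\eqref{eq:H}. It is at most $\log(2|\cZ|)$ for finite $\cZ$, and it is
$O(m_2\log(1/\epsilon))$ in general.

\begin{enumerate}
\item We propose RSPL, a sample-\textbf{r}eusing \textbf{s}moothing
\textbf{p}rox-\textbf{l}inear method. For every $\mu>0$ it returns $y$ with
$\EE[\dist(0,\partial\tg(y,\mu))^2]\le\epsilon^2$ from $\tO(H\epsilon^{-3})$ samples
(Theorem~\ref{thm:main}). The parameter $\mu$ enters only through logarithms, and $m_1$ does not
enter.

\item The same number of samples gives an $\epsilon$-scaled stationary point, or a
$(\delta,\epsilon)$-Goldstein stationary point with polylogarithmic dependence on $1/\delta$
(Corollary~\ref{cor:main}). To our knowledge, no bound of order $\epsilon^{-3}$ that is
independent of $m_1$ was known for either notion. RSPL also uses fewer iterations and gradient
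evaluations than SSPG; see Table~\ref{tab}.

\item As the main tool, we show that $Q$ adaptively chosen vector means can be estimated to
Euclidean error $\alpha$ from $\tO(W\sqrt Q/\alpha^2)$ samples, given enclosing sets of Gaussian
width $W$ (Theorem~\ref{thm:reuse}). The usual analysis of one noisy projection gives
$\alpha^{-3}$ here, which would lead back to $\epsilon^{-4}$. We save a factor $\alpha^{-1}$ by
chaining projections over independent sample pools with increasing noise levels.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
Method & Criterion & Samples & Iterations & Evaluations\\
\midrule
SSPG \citep{liu2025} & scaled & $\epsilon^{-5}$ & $\epsilon^{-3}$ & $\epsilon^{-5}$\\
\citet{wang2019}, applied to $\tg$ & scaled & $\epsilon^{-4}$ & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
\textbf{RSPL} & scaled & $\epsilon^{-3}$ & $\epsilon^{-5/2}$ & $\epsilon^{-4}$\\
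\midrule
SSPG \citep{liu2025} & Goldstein & $\epsilon^{-6}$ & $\epsilon^{-4}$ & $\epsilon^{-6}$\\
\citet{davis2019} & Moreau & $\epsilon^{-4}$ & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
\citet{deng2025} & near-stationary & $\epsilon^{-4}$ & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
\textbf{RSPL} & Goldstein, Moreau & $\epsilon^{-3}$ & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\caption{Bounds that are independent of $m_1$, for fixed $\cZ$ and up to logarithms.
Remark~\ref{rem:cost} describes the other costs of RSPL.}\label{tab}
\end{table}

\subsection{Definitions and Notations}
For a random vector $V$, let $\rms V:=(\EE\|V\|^2)^{1/2}$. The symbol $\EE_x$ integrates over a
new $x\sim\PP$ with everything else held fixed. The letter $\xi$ always denotes a standard Gaussian
vector. A compact convex set $\cK$ has support function $\sigma_\cK(u):=\max_{v\in\cK}\ip uv$ and
Gaussian width $\gw(\cK):=\EE\,\sigma_\cK(\xi)$. Sums of sets are Minkowski sums.

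A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its (Clarke)
subdifferential $\partial h(y)$ then consists of the vectors $\chi$ with
$h(u)\ge h(y)+\ip{\chi}{u-y}-\frac\rho2\|u-y\|^2$ for all $u$. The Goldstein subdifferential is
$\partial^\delta h(y):=\conv\bigcup_{\|u-y\|\le\delta}\partial h(u)$.

\begin{definition}[Stationarity, as in \citealp{liu2025}]
A random point $y\in\cY$ is \emph{$\epsilon$-scaled stationary} in expectation if
$\EE[\dist(0,\partial\tg(y,\mu))^2]\le\epsilon^2$ for some $\mu\in(0,\epsilon]$. It is
\emph{$(\delta,\epsilon)$-Goldstein stationary} in expectation if
$\EE[\dist(0,\partial^\delta g(y))^2]\le\epsilon^2$.
\end{definition}

A \emph{sample} is one draw from $\PP$, and an \emph{iteration} is one proximal step on $\varphi$.
An \emph{evaluation} processes one pair $(y,x)$ in one of two ways. It may compute $\Psi$ and
$\nabla\Psi$ on the finite net of $\cZ$ fixed in Section~\ref{sec:lme}. Or it may call the
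estimator assumed by \citet{liu2025}, which returns $\cG(y;x)$ with
\begin{equation}\label{eq:est}
\EE\big[\|\cG(y;x)-\nabla\tPhi(y,\mu;x)\|^2\big]\le\he^{\,2}
\end{equation}
for a requested accuracy $\he$. If $\zeta$ has finite support, $\cG$ can be taken to be exact.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} presents RSPL and its
guarantees, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:dp} states the three privacy
results that we cite. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}
We first review complexity bounds that apply to \eqref{eq:P}, and then the sources of our
techniques.

\subsection{Existing Methods for minEmax and Weakly Convex Problems}
The objective $g$ is $\rho$-weakly convex. Given inner maximizers, the stochastic subgradient method
therefore makes the gradient of its Moreau envelope smaller than $\epsilon$ with
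$O(\epsilon^{-4})$ samples \citep{davis2019}. Smoothing and acceleration reduce the number of
iterations to $O(\epsilon^{-3})$ but keep this number of samples \citep{deng2025}. The
variance-reduced method of \citet{khan2026} for structured nonsmooth minimax problems has sample
bound $O(\epsilon^{-4})$ in its best case. Uniform convergence results for subdifferentials of
general weakly convex losses \citep{davis2022,ruan2024} depend polynomially on $m_1$.

If $|\cZ|=1$, the losses are smooth and SPIDER-type methods need $O(\epsilon^{-3})$ samples
\citep{fang2018,wang2019}. For unconstrained sums of $n$ functions that are $L$-smooth and
$\rho$-weakly convex, \citet{condat2025} allow stepsizes of order $1/(L+\sqrt{nL\rho})$. Formally
setting $n=\epsilon^{-2}$ and $L=1/\mu$ suggests $\mu^{-1/2}\epsilon^{-3}$ samples for
\eqref{eq:lme}. Even this would give only $\epsilon^{-7/2}$ and $\epsilon^{-4}$ for the two notions.
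The $\Omega(\epsilon^{-4})$ lower bounds of \citet{arjevani2023} and \citet{li2026} count oracle
calls. They do not restrict the number of distinct samples used by a method that revisits its data.

\subsection{Sample Reuse and the Projection Mechanism}
\citet{dwork2015} and \citet{bassily2016} showed that differential privacy lets one answer $Q$
adaptive scalar queries with a sample size proportional to $\sqrt Q$. \citet{fish2020} made such
answers cheaper by subsampling. We follow the posterior-based analysis of \citet{jung2020}.
\citet{zhou2020} applied adaptive data analysis to gradients of smooth nonconvex losses, with
dimension-dependent bounds. Projecting a noisy answer onto a convex set is the projection mechanism
of \citet{nikolov2013}; \citet{blasiok2019} gave a multiscale version for empirical means.
\citet{zhou2021} project private gradients onto a subspace learned from separate data, under a
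low-rank assumption.

Several other components of RSPL are also known. These are the smoothed prox-linear scheme
\citep{drusvyatskiy2019}, accelerated stochastic approximation \citep{lan2012}, randomized
multilevel estimation \citep{blanchet2015,asi2021}, tree-structured variance reduction
\citep{arora2023}, chained PAC-Bayesian bounds \citep{audibert2007}, and geometrically increasing
regularization \citep{allenzhu2018}. What we add is the tracking of a set in place of a gradient,
and the chain of projections that removes the bias caused by reuse.

\section{RSPL: A Sample-Reusing Smoothing Prox-Linear Framework for Solving
Problem~\eqref{eq:P}}\label{sec:method}
We build a finite surrogate of $\tg$ in Section~\ref{sec:lme} and a reusable estimator in
Section~\ref{sec:reuse}. The method is given in Section~\ref{sec:alg} and analyzed in
Section~\ref{sec:conv}. Throughout, Assumptions~\ref{ass:1} and~\ref{ass:2} hold. We fix $\zeta$,
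$\mu>0$, $\epsilon\in(0,l]$ and $c_0\in\cY$, and abbreviate $\tg=\tg(\cdot,\mu)$. Let $\Delta>0$ be
an upper bound on $\tg(c_0)-\min\tg$. As noted by \citet{liu2025}, any
$\Delta\ge\varphi(c_0)-\min\varphi+l\operatorname{diam}\cY$ is valid for all $\zeta$ and $\mu$.

\subsection{The LME Smoothing Function and a Finite Surrogate}\label{sec:lme}
The following properties are due to \citet{liu2025}, who take $\zeta$ to be uniform.

\begin{lemma}\label{lem:lme}
On $\cY$, the function $\tPhi(\cdot,\mu;x)$ is $\rho$-weakly convex, and its gradient is bounded by
$l$ and is $(\rho+l^2/\mu)$-Lipschitz. Hence
$\partial\tg(y)=\EE_x\nabla\tPhi(y,\mu;x)+\partial\varphi(y)$.
\end{lemma}

Let $\mathcal N(r)$ be the least number of closed balls of radius $r$, centered in $\cZ$, that cover
$\cZ$. It is at most $|\cZ|$ and at most $(1+2\operatorname{diam}(\cZ)/r)^{m_2}$. Set
\begin{equation}\label{eq:H}
\eta:=\frac{\epsilon}{260},\qquad
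H:=\log\Big(2\,\mathcal N\Big(\frac{\eta^2}{\rho l}\Big)\Big),\qquad
\nu:=\max\Big\{\mu,\frac{\eta^2}{\rho H}\Big\}.
\end{equation}
Use a minimal cover of radius $\eta^2/(\rho l)$ to partition $\cZ$ into Borel cells, and discard the
cells of $\zeta$-measure zero. Denote the remaining cells by $\cZ_1,\dots,\cZ_M$ and the centers of
their balls by $z_1,\dots,z_M$. With $\lse_\nu(a):=\nu\log\sum_{i\le M}e^{a_i/\nu}$, define
\[
\Psi_i(y;x):=\Psi(y,z_i;x)+\mu\log\zeta(\cZ_i),\qquad
\hg(y):=\varphi(y)+\EE_x\lse_\nu\big((\Psi_i(y;x))_i\big).
\]
The prox-linear model at $c\in\cY$ is
\begin{align*}
f_c(y;x)&:=\lse_\nu\big((\Psi_i(c;x)+\ip{\nabla\Psi_i(c;x)}{y-c})_i\big),\\
h_c(y)&:=\EE_xf_c(y;x)+\varphi(y)+\rho\|y-c\|^2.
\end{align*}

\begin{lemma}\label{lem:model}
For all $y,c\in\cY$, the following statements hold.
\begin{enumerate}
\item[\rm(a)] $-\eta^2/\rho\le\hg(y)-\tg(y)\le2\eta^2/\rho$.
\item[\rm(b)] $\hg(y)+\frac\rho2\|y-c\|^2\le h_c(y)\le\hg(y)+\frac{3\rho}2\|y-c\|^2$.
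\item[\rm(c)] The function $f_c(\cdot;x)$ is convex. Its gradient is $(l^2/\nu)$-Lipschitz and lies
in $\conv\{\nabla\Psi_i(c;x):i\le M\}$.
\end{enumerate}
\end{lemma}

\subsection{A Reusable Gradient Estimator}\label{sec:reuse}
Fix $W\ge l$. A \emph{query} is a pair $(q,\cK)$. Here $q:\cX\to\RR^{m_1}$ is measurable with
$\|q(x)\|\le l$, and $\cK=-\cK$ is a nonempty compact convex set with $\gw(\cK)\le W$. The
\emph{defect} of the query is
\[
e(q,\cK):=\sup_{\|u\|\le1}\big\{\EE_x|\ip{q(x)}u|-\sigma_\cK(u)\big\}\ge0 .
\]
Given an accuracy $\alpha\in(0,l]$ and a query budget $Q\ge1$, set
\begin{equation}\label{eq:par}
\begin{aligned}
J&:=\Big\lceil\log_2\frac{4l}\alpha\Big\rceil,&
\vartheta&:=\Big(\frac{\alpha}{16(J+1)l}\Big)^2,&
\Lambda&:=\log\frac{2(Q+1)}{\vartheta},\\
b&:=\Big\lceil\frac{450(J+1)^2lW\sqrt\Lambda}{\alpha^2}\Big\rceil,\quad&
n&:=b\big\lceil4\sqrt{Q\Lambda}\big\rceil,&
\varsigma&:=\frac{6l\sqrt\Lambda}{b}.
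\end{aligned}
\end{equation}
Algorithm~\ref{alg:reuse} defines the estimator $\cR(\alpha,Q)$. By convention, it answers $0$ after
its budget is spent. For $\alpha>l$, it draws no samples and always answers $0$.

\begin{algorithm}[ht]
\caption{The reusable estimator $\cR(\alpha,Q)$}\label{alg:reuse}
\begin{algorithmic}[1]
\State Before the first query, draw independent pools $\cS_0,\dots,\cS_J$ of $n$ samples each.
\State On receiving a query $(q,\cK)$, set $v_{-1}=0$.
\For{$j=0,\dots,J$}
\State Choose $b$ entries $\cB_j$ of $\cS_j$ uniformly without replacement, and draw a new $\xi_j$.
\State Set $o_j=\frac1b\sum_{x\in\cB_j}q(x)+2^j\varsigma\,\xi_j$ and
$v_j=\Proj_{\,v_{j-1}+3\cdot2^{-j}\cK}(o_j)$.
\EndFor
\State Answer $v_J$.
\end{algorithmic}
\end{algorithm}

Reuse biases the mean of pool $j$, but the bias lies close to $2^{-j}\cK$. Step $j$ thus only has to
search a translate of $3\cdot2^{-j}\cK$. From one step to the next, the noise doubles and the search
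set halves, so all projections have the same error bound.

\begin{theorem}[Accuracy under reuse]\label{thm:reuse}
Suppose that each query is a measurable function of the earlier answers and of a random seed that is
independent of all randomness of $\cR(\alpha,Q)$. Fix $i\le Q$. Then the answer $v$ to the $i$th
query $(q,\cK)$ satisfies
\[
\rms{v-\EE_xq(x)}\le\alpha+5\rms{e(q,\cK)} .
\]
The estimator draws $\tO(lW\sqrt Q/\alpha^2)$ samples in total, and it computes $q$ at
$\tO(lW/\alpha^2)$ samples per query.
\end{theorem}

The sets $\cK$ will be learned from fresh samples. The next lemma bounds the error of doing so.

\begin{lemma}\label{lem:support}
Let $d_1,\dots,d_M:\cX\to\RR^{m_1}$ be measurable with $\|d_i(x)\|\le B$, and let
$C(x):=\conv\{\pm d_i(x):i\le M\}$. Then $\gw(C(x))\le2B\sqrt H$. For independent samples
$x_1,\dots,x_n$,
\[
\rms{\sup_{\|u\|\le1}\Big|\EE_x\sigma_{C(x)}(u)-\frac1n\sum_{k=1}^n\sigma_{C(x_k)}(u)\Big|}
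\le2B(5+\log_2n)\sqrt{H/n}.
\]
\end{lemma}

\subsection{The RSPL Method}\label{sec:alg}
The method has two phases. Phase I takes $T$ inexact prox-linear steps, which produce centers
$c_1,\dots,c_T$. Set
\[
T:=\lceil\rho\Delta/\eta^2\rceil,\qquad p:=\lceil\log_2(l/\eta)\rceil,\qquad W:=4(p+1)l\sqrt H .
\]
Let $N$ and $R$ be the least positive integers such that
\begin{equation}\label{eq:NR}
N\ge7600\,H(p+1)^2(5+2p+\log_2N)^2,\qquad K:=R^24^R\ge3l/\sqrt{\rho\nu}.
\end{equation}

We track the set of possible gradients along a binary tree. For $t\ge0$, let $j(t)$ be the largest
$j\le p$ such that $2^j$ divides $t$. If $j(t)=p$, put $\cK_t^-:=\{0\}$ and
$d_{t,i}(x):=\nabla\Psi_i(c_t;x)$. Otherwise put
\[
t^-:=t-2^{j(t)},\qquad \cK_t^-:=\cK_{t^-},\qquad
d_{t,i}(x):=\nabla\Psi_i(c_t;x)-\nabla\Psi_i(c_{t^-};x).
\]
In both cases, draw a fresh batch $\cD_t$ of $N4^{j(t)}$ samples and set
\begin{equation}\label{eq:K}
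\cK_t:=\cK_t^-+\frac1{|\cD_t|}\sum_{x\in\cD_t}\conv\{\pm d_{t,i}(x):i\le M\}.
\end{equation}
Each model $h_{c_t}$ is minimized approximately by $K$ accelerated steps. Their gradients combine
estimators of several accuracies, so that the most accurate estimator is rarely queried.
Algorithm~\ref{alg:one} gives the details.

\begin{algorithm}[ht]
\caption{RSPL, Phase I}\label{alg:one}
\begin{algorithmic}[1]
\State For $r=0,\dots,R$, create independent estimators $\cR_r=\cR(2^{R-r}\eta,Q_r)$ with
$Q_r=6TK4^{-r}+2p$.
\For{$t=0,\dots,T-1$}
\State Form $\cK_t$ by \eqref{eq:K}, and set $u_0=y_0=c_t$.
\For{$k=1,\dots,K$}
\State Set $a_k=\frac{2k}{\rho K(K+1)}$, $\gamma_k=\frac2{k+1}$ and
$\bar y_k=(1-\gamma_k)y_{k-1}+\gamma_ku_{k-1}$.
\State Draw an independent level $I\in\{0,\dots,R\}$ with $\operatorname{Prob}(I\ge r)=4^{-r}$.
\State For $r\le I$, let $V_r$ be the answer of $\cR_r$ to the query
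$(\nabla f_{c_t}(\bar y_k;\cdot),\cK_t)$.
\State Set $G_k=V_0+\sum_{r=1}^I4^r(V_r-V_{r-1})$.
\State Set $u_k=\argmin_u\{\ip{G_k}u+\varphi(u)+\rho\|u-c_t\|^2+\frac1{2a_k}\|u-u_{k-1}\|^2\}$.
\State Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_ku_k$.
\EndFor
\State Set $c_{t+1}=y_K$.
\EndFor
\State Return $c_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The output of Phase I is close to a point with a small subgradient. Phase II,
Algorithm~\ref{alg:two}, produces a point that has a small subgradient itself. Let
$\beta_s:=3\rho2^s$, and let $S\ge0$ be the least integer with $\beta_S\ge\rho+l^2/\mu$. We use
\eqref{eq:est} with $\he:=\eta/(S+1)$, and we set $K':=\lceil l^2/\he^{\,2}\rceil$. Each
minimization in the two algorithms is a single proximal step on $\varphi$.

\begin{algorithm}[ht]
\caption{RSPL, Phase II}\label{alg:two}
\begin{algorithmic}[1]
\State Set $w_0=c_\tau$.
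\For{$s=0,\dots,S$}
\State Set $u_0=w_s$. For $k=1,\dots,K'$, draw a fresh sample $x_k$ and set
\[
u_k=\argmin_u\Big\{\ip{\cG(u_{k-1};x_k)}u+\varphi(u)+\tfrac{\beta_s}2\|u-w_s\|^2
+\tfrac{(k-1)(\beta_s-\rho)}2\|u-u_{k-1}\|^2\Big\}.
\]
\State Set $w_{s+1}=u_{K'}$.
\EndFor
\State Let $\bar G$ be the average of $\cG(w_{S+1};x)$ over $K'$ fresh samples.
\State Return $y^{\rm out}=\Prox_{\varphi/\beta_S}(w_{S+1}-\bar G/\beta_S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}\label{sec:conv}
The analysis rests on three lemmas. Define the tracking error, the model gap and the proximal
point by
\begin{gather*}
e_t:=\sup_{\|u\|\le1}\Big\{\EE_x\max_{i\le M}|\ip{\nabla\Psi_i(c_t;x)}u|-\sigma_{\cK_t}(u)\Big\},
\qquad \Gamma_t:=h_{c_t}(c_t)-\min h_{c_t},\\
P_\beta(c):=\argmin_y\Big\{\tg(y)+\frac\beta2\|y-c\|^2\Big\}\qquad(\beta>\rho).
\end{gather*}

\begin{lemma}\label{lem:track}
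It holds that $\gw(\cK_t)\le W$ for all $t<T$, and
\[
\sum_{t<T}\EE e_t^2\le\frac1{1900}\Big(T\eta^2+\rho^2\sum_{t<T}\EE\|c_{t+1}-c_t\|^2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:descent}
For all $t<T$,
\[
\EE\Big[\hg(c_{t+1})+\frac\rho2\|c_{t+1}-c_t\|^2+\frac{\Gamma_t}2\Big]
\le\EE\,\hg(c_t)+\frac{152\eta^2+950\,\EE e_t^2}{\rho}.
\]
\end{lemma}

\begin{lemma}\label{lem:polish}
It holds that $\rms{\dist(0,\partial\tg(y^{\rm out}))}\le9\rho\rms{w_0-P_{3\rho}(w_0)}+96\eta$.
\end{lemma}

We can now state the main result. In it, $\tO$ hides absolute constants and powers of
$\log(2+H+l/\epsilon+\rho\Delta/\epsilon^2+l^2/(\rho\mu))$.

\begin{theorem}[Sample complexity of RSPL]\label{thm:main}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and each call to $\cG$ satisfies
\eqref{eq:est}. For every $\zeta$, $\mu>0$ and $\epsilon\in(0,l]$, the output of RSPL satisfies
\[
\EE\big[\dist(0,\partial\tg(y^{\rm out},\mu))^2\big]\le\epsilon^2 .
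\]
On every run, the number of samples is at most
\[
n_{\rm s}=\tO\bigg(\frac{Hl\rho\Delta+l^2\sqrt{H\rho\Delta}}{\epsilon^3}
+\frac{Hl^2}{\epsilon^2}\bigg).
\]
With $\bar T:=1+\rho\Delta/\epsilon^2$, the numbers of iterations and evaluations are at most,
respectively,
\[
\tO\bigg(\bar T\Big(1+\min\Big\{\frac l{\sqrt{\rho\mu}},\frac{l\sqrt H}\epsilon\Big\}\Big)
+\frac{l^2}{\epsilon^2}\bigg)
\qquad\text{and}\qquad
\tO\bigg(\frac{\sqrt H\,\bar Tl^2}{\epsilon^2}\bigg)+2n_{\rm s}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following claims hold, with $l$, $\rho$ and
$\Delta$ treated as constants.
\begin{enumerate}
\item[\rm(a)] With $\mu=\epsilon$, RSPL returns an $\epsilon$-scaled stationary point in
expectation. It uses $\tO(H\epsilon^{-3})$ samples and $\tO(\epsilon^{-5/2})$ iterations.
\item[\rm(b)] Let $\delta>0$ and $\omega:=\min\{\rho\delta^2/2,\epsilon^2/(32\rho)\}$. Let $\zeta$ be
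uniform on the $M':=\mathcal N(\omega/(2l))$ centers of a minimal cover, and let
$\mu:=\omega/(2\log(2M'))$. Run RSPL with accuracy $\epsilon/2$. Then there is a random point $y'$
with
\[
\|y'-y^{\rm out}\|\le\delta\qquad\text{and}\qquad\EE[\dist(0,\partial g(y'))^2]\le\epsilon^2 .
\]
In particular, $y^{\rm out}$ is $(\delta,\epsilon)$-Goldstein stationary in expectation. The run
uses $\tO(H\epsilon^{-3})$ samples and $\tO(\sqrt H\epsilon^{-3})$ iterations, and both bounds are
polylogarithmic in $1/\delta$. If $\delta\le\epsilon/\rho$, the Moreau envelope of $g$ also
satisfies $\rms{\nabla g_{1/(2\rho)}(y^{\rm out})}\le10\epsilon$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope of the improvement]\label{rem:cost}
The sample bound improves on $O(\epsilon^{-4})$ when $H\ll1/\epsilon$ up to logarithms. This holds
for every fixed $\cZ$ as $\epsilon\to0$. The number of evaluations is then $\tO(\epsilon^{-4})$
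for fixed $\cZ$, which is below that of SSPG but not below that of the subgradient method. RSPL
stores its pools, and each projection is a convex quadratic program in the stored gradients. These
programs use no further samples or evaluations, but they add arithmetic work. For finite $\cZ$, an
evaluation needs no more information than one exact LME gradient. For a continuum $\cZ$, it runs
over a net whose size can be exponential in $m_2$.
\end{remark}

\section{Conclusion}\label{sec:concl}
Scaled and Goldstein stationary points of minEmax problems can be found from
$\tO(H\epsilon^{-3})$ samples, independently of the outer dimension. Compared with the known rate
for smooth losses, the inner maximum thus costs only an entropy factor and logarithms. We have not
proved a matching lower bound on the number of samples. We also leave open whether the factor $H$
can be reduced, and whether the same sample bound can be reached with fewer than $\epsilon^{-4}$
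evaluations.

\appendix
\section{Tools from Differential Privacy}\label{app:dp}
A randomized map $\mathcal A$ on $\cX^n$ is \emph{$(\varepsilon,\vartheta)$-private} if
\[
\operatorname{Prob}(\mathcal A(\cS)\in E)\le
e^\varepsilon\operatorname{Prob}(\mathcal A(\cS')\in E)+\vartheta
\]
for all measurable $E$ and all $\cS,\cS'$ that differ in one entry. We use the following published
results.
\begin{enumerate}
\item[(D1)] \emph{Gaussian noise} \citep[Theorem~A.1]{dwork2014}. Let
$\varepsilon,\vartheta\in(0,1)$. Suppose that replacing one entry changes a vector statistic by at
most $D$ in Euclidean norm. Then adding $s\xi$ with $s>D\sqrt{2\log(1.25/\vartheta)}/\varepsilon$
makes it $(\varepsilon,\vartheta)$-private.
\item[(D2)] \emph{Subsampling} \citep[Theorem~9]{balle2018}. Applying an
$(\varepsilon,\vartheta)$-private map to $b$ of the $n$ entries, chosen uniformly without
replacement, is $(\log(1+\frac bn(e^\varepsilon-1)),\frac bn\vartheta)$-private.
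\item[(D3)] \emph{Composition} \citep[Theorem~3.20]{dwork2014}. For every $\vartheta'\in(0,1)$, an
adaptive composition of $Q$ maps that are $(\varepsilon,\vartheta)$-private is
$(\varepsilon\sqrt{2Q\log(1/\vartheta')}+Q\varepsilon(e^\varepsilon-1),\,
Q\vartheta+\vartheta')$-private.
\end{enumerate}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lme}}
The function $\tPhi(\cdot,\mu;x)+\frac\rho2\|\cdot\|^2$ is the LME of the convex functions
$\Psi(\cdot,z;x)+\frac\rho2\|\cdot\|^2$. It is therefore convex by H\"older's inequality. The
gradient $\nabla\tPhi(y,\mu;x)$ is the mean of $\nabla\Psi(y,z;x)$ under the Gibbs measure
proportional to $e^{\Psi(y,z;x)/\mu}\zeta(dz)$, so its norm is at most $l$.

Replacing $y$ by $y'$ in the integrand changes this mean by at most $\rho\|y-y'\|$. Now keep the
integrand fixed, and move the parameter of the Gibbs measure along the segment from $y$ to $y'$. In
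any unit direction, the derivative of the mean is $1/\mu$ times the covariance of two variables
bounded by $l$ and $l\|y-y'\|$. This adds at most $l^2\|y-y'\|/\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:model}}
(a) On each cell, replacing $z$ by $z_i$ changes $\Psi$ by at most $\eta^2/\rho$. Hence
$|\lse_\mu((\Psi_i)_i)-\tPhi|\le\eta^2/\rho$. The value $\lse_\nu(a)$ is nondecreasing in $\nu$ and
lies between $\max_ia_i$ and $\max_ia_i+\nu\log M$. So if $\nu>\mu$, then
$0\le\lse_\nu-\lse_\mu\le\nu H=\eta^2/\rho$. If $\nu=\mu$, this difference is zero.

(b) Linearizing $\Psi_i(\cdot;x)$ at $c$ changes its value at $y$ by at most $\frac\rho2\|y-c\|^2$,
and $\lse_\nu$ is $1$-Lipschitz in the maximum norm.

(c) Apply the proof of Lemma~\ref{lem:lme} to $M$ affine functions, with $\nu$ in place of
$\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}
The case $\alpha>l$ is trivial, so let $\alpha\le l$. The two counts are $(J+1)n$ and $(J+1)b$,
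which have the stated orders by \eqref{eq:par}.

Write $\lambda_j:=2^{-j}$, $\bar q:=\EE_xq(x)$ and $\bar e:=\rms{e(q,\cK)}$. Let the transcript
$\Pi$ consist of the seed and of all vectors $o_0,\dots,o_J$ from rounds $1,\dots,i$. The query
$(q,\cK)$ and the vectors $v_j$ of round $i$ are functions of $\Pi$.

\medskip\noindent\emph{Step 1: $\Pi$ is $(\lambda_j/2,\vartheta)$-private as a function of $\cS_j$.}
Fix the seed and the other pools, and let $\vartheta_0:=\vartheta/(Q+1)$. Given the vectors from
earlier rounds, the query of a round is fixed, and only $o_j$ depends on $\cS_j$. Replacing one
entry of $\cB_j$ changes the batch mean by at most $2l/b$. Since $6>4\sqrt2$ and
$\Lambda\ge\log(1.25/\vartheta_0)$, fact (D1) shows that $o_j$ is
$(\lambda_j/2,\vartheta_0)$-private in $\cB_j$. By (D2) and $e^{\lambda_j/2}-1\le\lambda_j$, the
round is $(\varepsilon_1,\vartheta_0)$-private in $\cS_j$, where
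$\varepsilon_1:=\lambda_j/(4\sqrt{Q\Lambda})$. As $\Lambda\ge1$,
\[
\varepsilon_1\sqrt{2Q\Lambda}+Q\varepsilon_1(e^{\varepsilon_1}-1)
\le\Big(\frac{\sqrt2}4+\frac18\Big)\lambda_j\le\frac{\lambda_j}2 .
\]
Apply (D3) with $\vartheta'=\vartheta_0$. Then integrate over the seed and the other pools, which are
independent of $\cS_j$.

\medskip\noindent\emph{Step 2: the posterior bias of pool $j$ is close to $\lambda_j\cK$.}
Let $X$ be the first entry of $\cS_j$. Let $\mathsf J$ be the law of $(\Pi,X)$, and let $\mathsf I$
be the product of its marginals. If we generate the transcript with $X$ replaced by an independent
copy, then the pair formed by this transcript and $X$ has law $\mathsf I$. Step 1 therefore gives,
for every event $E$,
\[
\mathsf J(E)\le e^{\lambda_j/2}\mathsf I(E)+\vartheta,\qquad
\mathsf I(E)\le e^{\lambda_j/2}\mathsf J(E)+\vartheta .
\]
Given the seed and the pools, the noisy vectors have a positive Lebesgue density. Hence
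$\pi:=d\mathsf J/d\mathsf I$ exists, and $\pi(\Pi,\cdot)$ is the density of $X$ given $\Pi$ with
respect to $\PP$. Take $E=\{\pi>e^{\lambda_j/2}\}$ in the first inequality and
$E=\{\pi<e^{-\lambda_j/2}\}$ in the second. We obtain
\[
\EE_{\mathsf I}(\pi-e^{\lambda_j/2})_+\le\vartheta,\qquad
\EE_{\mathsf I}(e^{-\lambda_j/2}-\pi)_+\le\vartheta .
\]
Clip $\pi$ to the interval $[e^{-\lambda_j/2},e^{\lambda_j/2}]\subset[1-\lambda_j,1+\lambda_j]$. This
yields
\[
\pi=1+\lambda_j\phi+\varrho,\qquad|\phi|\le1,\qquad|\varrho|\le|\pi-1|,\qquad
\EE_{\mathsf I}|\varrho|\le2\vartheta .
\]
Since $\EE_x|\varrho(\Pi,x)|\le2$, we have
$\EE\|\EE_x[\varrho q]\|^2\le2l^2\,\EE_{\mathsf I}|\varrho|\le4l^2\vartheta$.

From now on, $\cB_j$, $\xi_j$, $o_j$ and $v_j$ refer to round $i$. Define
\[
\bar o_j:=\EE\Big[\frac1b\sum_{x\in\cB_j}q(x)\,\Big|\,\Pi\Big].
\]
The indices of $\cB_j$ are chosen independently of $(q,\cS_j)$. So the mean of $q$ over $\cB_j$
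differs from its mean over $\cS_j$ by at most $l/\sqrt b$ in $L^2$, and conditional expectation does
not increase this norm. By symmetry among the entries of $\cS_j$, the conditional expectation of the
pool mean is $\EE[q(X)\mid\Pi]=\EE_x[\pi q]$. Therefore
\begin{equation}\label{eq:post}
\rms{\bar o_j-\bar q-\lambda_j\EE_x[\phi q]}\le\gamma:=2l\sqrt\vartheta+l/\sqrt b .
\end{equation}
Recall that $\dist(v,\cK)=\sup_{\|u\|\le1}\{\ip vu-\sigma_\cK(u)\}$. Since $|\phi|\le1$, both
$\EE_x[\phi q]$ and $-\bar q$ are within distance $e(q,\cK)$ of $\cK$. Put
$k_j:=\Proj_\cK(\EE_x[\phi q])$ for $j\ge0$. Also put $\bar o_{-1}:=0$, $\lambda_{-1}:=2$ and
$k_{-1}:=\frac12\Proj_\cK(-\bar q)$. Then, for $j=-1,\dots,J$,
\begin{equation}\label{eq:decomp}
\bar o_j=\bar q+\lambda_jk_j+r_j,\qquad k_j\in\cK,
\end{equation}
where $\rms{r_{-1}}\le\bar e$ and $\rms{r_j}\le\lambda_j\bar e+\gamma$ for $j\ge0$.

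\medskip\noindent\emph{Step 3: $v_j$ tracks $\bar o_j$.}
Since $o_j$ is a function of $\Pi$, we have $o_j=\bar o_j+(\varsigma/\lambda_j)\bar\xi_j$, where
$\bar\xi_j:=\EE[\xi_j\mid\Pi]$. The set $\cK$ is a function of $\Pi$, and it is determined before
$\xi_j$ is drawn. Jensen's inequality thus gives
\[
\EE\,\sigma_\cK(\bar\xi_j)\le\EE\,\sigma_\cK(\xi_j)\le W .
\]
The point $v':=v_{j-1}+\lambda_jk_j-\lambda_{j-1}k_{j-1}$ lies in $v_{j-1}+3\lambda_j\cK$. Hence
$\|o_j-v_j\|\le\|o_j-v'\|$ and $v_j-v'\in6\lambda_j\cK$. Expanding the squares, we get
\[
\|v_j-\bar o_j\|^2\le\|v'-\bar o_j\|^2+\frac{2\varsigma}{\lambda_j}\ip{\bar\xi_j}{v_j-v'}
\le\|v'-\bar o_j\|^2+12\varsigma\,\sigma_\cK(\bar\xi_j).
\]
By \eqref{eq:decomp}, $v'-\bar o_j=v_{j-1}-\bar o_{j-1}+r_{j-1}-r_j$. It follows that
\[
\rms{v_j-\bar o_j}\le\rms{v_{j-1}-\bar o_{j-1}}+\rms{r_{j-1}}+\rms{r_j}+\sqrt{12\varsigma W}.
\]
Sum over $j=0,\dots,J$, starting from $v_{-1}=\bar o_{-1}$. The residuals contribute at most
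$5\bar e+(2J+1)\gamma$. Moreover, $\rms{\bar o_J-\bar q}\le\lambda_Jl+\gamma$ by \eqref{eq:post}.
Hence
\[
\rms{v_J-\bar q}\le5\bar e+\lambda_Jl+4(J+1)l\sqrt\vartheta
+(J+1)\Big(\frac{2l}{\sqrt b}+\sqrt{12\varsigma W}\Big).
\]
By \eqref{eq:par}, the second and third terms are each at most $\alpha/4$. Since $W\ge l$ and
$\Lambda\ge1$, the last term is at most $(2+\sqrt{72})(J+1)(lW\sqrt\Lambda/b)^{1/2}\le\alpha/2$. \qed

\subsection{Proof of Lemma~\ref{lem:support}}
We may assume $B>0$. Let $h(u;x):=\sigma_{C(x)}(u)=\max_i|\ip{d_i(x)}u|$ and $A:=2B\sqrt H$. For
each $i$, we have $\EE_\xi\exp(\ip{d_i(x)}\xi^2/(4B^2))\le\sqrt2$. Jensen's inequality gives
\[
\EE_\xi h(\xi;x)^2\le4B^2\log(\sqrt2M)\le A^2,
\]
which proves the width bound.

For $s>0$, let $h_s(u;x):=\EE_\xi h(u+s\xi;x)$. By convexity and subadditivity,
$0\le h_s-h\le sA$. For a function $f$ of $x$, write $\Xi[f]:=\EE_xf(x)-\frac1n\sum_kf(x_k)$. With
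$k_0:=\lceil\frac12\log_2n\rceil$, decompose
\[
h=h_1-\sum_{k=1}^{k_0}(h_{2^{1-k}}-h_{2^{-k}})-(h_{2^{-k_0}}-h).
\]
For each term, we bound the $L^2$ norm of the supremum of $|\Xi|$ over $\|u\|\le1$. The last term
takes values in $[0,A/\sqrt n]$, so it contributes at most $A/\sqrt n$.

For the first term, the density of $\mathsf N(u,I)$ with respect to $\mathsf N(0,I)$ has second
moment $e^{\|u\|^2}\le e$. The Cauchy--Schwarz inequality gives
$\Xi[h_1(u;\cdot)]^2\le e\,\EE_\xi\,\Xi[h(\xi;\cdot)]^2$. The right side does not depend on $u$, and
its expectation is at most $eA^2/n$.

For a middle term, let $s=2^{-k}$ and $D:=h_{\sqrt3s}-h\in[0,\sqrt3sA]$. Then
\[
h_{2s}(u;x)-h_s(u;x)=\EE_{v\sim\mathsf N(u,s^2I)}D(v;x).
\]
Put $Y(v):=n\,\Xi[D(v;\cdot)]^2/(3s^2A^2)$. For fixed $v$, Hoeffding's lemma shows that
$\Xi[D(v;\cdot)]$ is sub-Gaussian with variance proxy $3s^2A^2/(4n)$. Hence $\EE e^{Y(v)}\le\sqrt2$.
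Jensen's inequality and the Donsker--Varadhan inequality give, for all $\|u\|\le1$,
\[
\frac{n\,\Xi[(h_{2s}-h_s)(u;\cdot)]^2}{3s^2A^2}\le\EE_{v\sim\mathsf N(u,s^2I)}Y(v)
\le\frac1{2s^2}+\log\EE_{v\sim\mathsf N(0,s^2I)}e^{Y(v)} .
\]
The right side does not depend on $u$, and its expectation is at most
$\frac1{2s^2}+\log\sqrt2\le s^{-2}$. So this term contributes at most $\sqrt3A/\sqrt n$.

The total is at most $(1+\sqrt e+\sqrt3k_0)A/\sqrt n\le(5+\log_2n)A/\sqrt n$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
Call $t,t^-,(t^-)^-,\dots$, stopped at the first multiple of $2^p$, the \emph{chain} of $t$. The
level $j(\cdot)$ increases strictly along a chain, so a chain has at most $p+1$ elements. The set
$\cK_t$ is the sum of the batch averages in \eqref{eq:K} over the chain of $t$. Since
$\|d_{s,i}\|\le2l$, Lemma~\ref{lem:support} gives $\gw(\cK_t)\le4(p+1)l\sqrt H=W$.

Let $\hat e_s$ be the supremum in Lemma~\ref{lem:support} for the maps $d_{s,i}$ and the batch
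$\cD_s$. The sum of $d_{s,i}(x)$ over the chain of $t$ is $\nabla\Psi_i(c_t;x)$. By the triangle
inequality, $0\le e_t\le\sum_s\hat e_s$, and so $e_t^2\le(p+1)\sum_s\hat e_s^2$. Both sums run over
the chain.

The batch $\cD_s$ is independent of $c_0,\dots,c_s$, so Lemma~\ref{lem:support} applies conditionally
on these points. Let $\kappa:=4H(5+2p+\log_2N)^2/N$. If $j(s)=p$, then
$\EE\hat e_s^2\le\kappa l^24^{-p}\le\kappa\eta^2$. If $j(s)=j<p$, then
\[
\EE\hat e_s^2\le\kappa4^{-j}\rho^2\,\EE\|c_s-c_{s^-}\|^2
\le\kappa2^{-j}\rho^2\sum_{s^-\le t<s}\EE\|c_{t+1}-c_t\|^2 .
\]
Each chain has exactly one element of level $p$. An index $s$ of level $j<p$ lies in the chain of $t$
only if $s\le t<s+2^j$. For fixed $j$, the intervals $[s^-,s)$ are disjoint. Thus
\[
\sum_{t<T}\EE e_t^2\le(p+1)\kappa\Big(T\eta^2+p\rho^2\sum_{t<T}\EE\|c_{t+1}-c_t\|^2\Big).
\]
Finally, $(p+1)^2\kappa\le1/1900$ by \eqref{eq:NR}. \qed

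\subsection{Proof of Lemma~\ref{lem:descent}}
Fix $t$. Write $f:=\EE_xf_{c_t}(\cdot;x)$, $\psi:=\varphi+\rho\|\cdot-c_t\|^2$ and
$h:=h_{c_t}=f+\psi$. Let $u^*$ minimize $h$, and let $\bar\eta:=2\eta+5\rms{e_t}$.

\medskip\noindent\emph{Step 1: the gradient error.}
Fix an inner step $k$. For the analysis, define $V_r$ for \emph{every} $r\le R$ as the answer that
$\cR_r$ would give at this step. The answers with $r>I$ are discarded and do not count against any
budget. The level $I$ is then independent of the past and of $V_0,\dots,V_R$. By
Lemmas~\ref{lem:model}(c) and~\ref{lem:track}, the pair $(\nabla f_{c_t}(\bar y_k;\cdot),\cK_t)$ is a
query, and its defect is at most $e_t$.

Condition on all levels drawn before this step. This fixes the number of earlier queries to $\cR_r$.
If that number is less than $Q_r$, Theorem~\ref{thm:reuse} applies to $V_r$. The seed consists of
the batches $\cD_s$ and the randomness of the other estimators. Otherwise $V_r=0$, and its error is
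at most $l$.

The number of earlier queries is binomial with mean at most $Q_r/6$. The second case therefore has
probability at most
\[
(Q_r/6)^{Q_r}/Q_r!\le2^{-Q_r}\le4^{-p}\le\eta^2/l^2 .
\]
Removing the conditioning by Minkowski's inequality, we obtain
\[
\rms{V_r-\nabla f(\bar y_k)}\le2^{R-r}\eta+5\rms{e_t}+\eta\le2^{R-r}\bar\eta .
\]
Now write $G_k-\nabla f(\bar y_k)=b_k+n_k$, where
\[
b_k:=V_R-\nabla f(\bar y_k),\qquad
n_k:=\sum_{r=1}^R\big(4^r\mathbf 1_{\{I\ge r\}}-1\big)(V_r-V_{r-1}).
\]
The coefficient of $V_r-V_{r-1}$ has mean zero and second moment at most $4^r$. Hence $n_k$ has mean
zero given the past, and
\begin{equation}\label{eq:bn}
\rms{b_k}\le\bar\eta,\qquad
\rms{n_k}\le\sum_{r=1}^R2^r\cdot3\cdot2^{R-r}\bar\eta=3\sqrt K\,\bar\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the accelerated steps.}
Let $A_k:=\sum_{i\le k}a_i$. Then $\gamma_k=a_k/A_k$ and $A_K=1/\rho$. By \eqref{eq:NR},
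$(l^2/\nu)a_k^2/A_k\le4l^2/(\nu\rho K^2)\le\frac12$. Also
$y_k-\bar y_k=\gamma_k(u_k-u_{k-1})$. The smoothness of $f$ and the convexity of $f$ and $\psi$ give
\begin{align*}
A_k\big(h(y_k)-h(u^*)\big)\le{}&A_{k-1}\big(h(y_{k-1})-h(u^*)\big)+\tfrac14\|u_k-u_{k-1}\|^2\\
&+a_k\big[\ip{\nabla f(\bar y_k)}{u_k-u^*}+\psi(u_k)-\psi(u^*)\big].
\end{align*}
Since $\psi$ is $2\rho$-strongly convex, the definition of $u_k$ gives
\begin{align*}
a_k\big[\ip{G_k}{u_k-u^*}+\psi(u_k)-\psi(u^*)\big]\le{}&\tfrac12\|u^*-u_{k-1}\|^2
-(\tfrac12+a_k\rho)\|u^*-u_k\|^2\\&-\tfrac12\|u_k-u_{k-1}\|^2 .
\end{align*}
By Young's inequality,
\begin{align*}
a_k\ip{b_k}{u^*-u_k}&\le a_k\rho\|u^*-u_k\|^2+\frac{a_k}{4\rho}\|b_k\|^2,\\
a_k\ip{n_k}{u^*-u_k}&\le a_k\ip{n_k}{u^*-u_{k-1}}+a_k^2\|n_k\|^2+\tfrac14\|u_k-u_{k-1}\|^2 .
\end{align*}
Add these four inequalities, sum over $k$, and take expectations. The points $u^*$ and $u_{k-1}$ are
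determined by the past, so $\EE\ip{n_k}{u^*-u_{k-1}}=0$. Divide by $A_K$, and use \eqref{eq:bn}
together with $\sum_ka_k^2/A_K\le a_K\le2/(\rho K)$. This yields
\[
\EE[h(c_{t+1})-h(u^*)]\le\frac\rho2\EE\|u^*-c_t\|^2+\frac{\bar\eta^2}{4\rho}
+\frac{18\bar\eta^2}\rho\le\frac12\EE\Gamma_t+\frac{19\bar\eta^2}\rho .
\]
The last step uses $\Gamma_t\ge\rho\|u^*-c_t\|^2$, which follows from strong convexity.

By Lemma~\ref{lem:model}(b), $h(u^*)=\hg(c_t)-\Gamma_t$ and
$h(c_{t+1})\ge\hg(c_{t+1})+\frac\rho2\|c_{t+1}-c_t\|^2$. Since
$\bar\eta^2\le8\eta^2+50\,\EE e_t^2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:polish}}
Let $F:=\EE_x\tPhi(\cdot,\mu;x)$, $\hat w_s:=P_{\beta_s}(w_s)$ and
$\chi_s:=\beta_s(w_s-\hat w_s)\in\partial\tg(\hat w_s)$.

\medskip\noindent\emph{Step 1: one stage.}
Fix $s$, and write $\beta=\beta_s$, $\hat w=\hat w_s$ and $\lambda_k:=(k-1)(\beta-\rho)$. The function
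$\varphi+\frac\beta2\|\cdot-w_s\|^2$ is $\beta$-strongly convex. It has the subgradient
$-\cG(u_{k-1};x_k)-\lambda_k(u_k-u_{k-1})$ at $u_k$ and the subgradient $-\nabla F(\hat w)$ at
$\hat w$. Strong monotonicity gives
\[
(\beta+\lambda_k)\|u_k-\hat w\|\le
\big\|\lambda_k(u_{k-1}-\hat w)-\cG(u_{k-1};x_k)+\nabla F(\hat w)\big\| .
\]
Replacing $\cG$ by $\nabla\tPhi$ changes the right side by at most $\he$ in $L^2$. The sample $x_k$
is fresh, and $\ip{\nabla F(u)-\nabla F(\hat w)}{u-\hat w}\ge-\rho\|u-\hat w\|^2$ on $\cY$. So after
the replacement, the right side has second moment at most
\[
(\lambda_k^2+2\rho\lambda_k)\,\EE\|u_{k-1}-\hat w\|^2+4l^2 .
\]
Let $D_0:=0$ and $D_k:=(\beta+\lambda_k)\rms{u_k-\hat w}$ for $k\ge1$. We have $\lambda_1=0$, and
$\lambda_k+\rho=\beta+\lambda_{k-1}$ for $k\ge2$. Hence $D_k\le(D_{k-1}^2+4l^2)^{1/2}+\he$, and by
induction $D_k\le2l\sqrt k+k\he$. Since $\beta+\lambda_k\ge k(\beta-\rho)\ge\frac23k\beta$,
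\begin{equation}\label{eq:stage}
\beta_s\rms{w_{s+1}-\hat w_s}\le\frac32\Big(\frac{2l}{\sqrt{K'}}+\he\Big)\le5\he .
\end{equation}

\medskip\noindent\emph{Step 2: from one stage to the next.}
Let $h$ be closed and $\rho$-weakly convex, let $\chi\in\partial h(v)$, and let $\beta>\rho$. Let
$\hat w$ minimize $h+\frac\beta2\|\cdot-w\|^2$. Then
$\ip{\beta(w-\hat w)-\chi}{\hat w-v}\ge-\rho\|\hat w-v\|^2$. This implies
$(\beta-\rho)\|\hat w-v\|\le\|\chi\|+\beta\|w-v\|$, and so
\begin{equation}\label{eq:pert}
\beta\|w-\hat w\|\le\frac{\beta}{\beta-\rho}\big(\|\chi\|+2\beta\|w-v\|\big).
\end{equation}
Apply this with $h=\tg$, $v=\hat w_s$, $w=w_{s+1}$ and $\beta=\beta_{s+1}=2\beta_s$. By
\eqref{eq:stage},
\[
\rms{\chi_{s+1}}\le(1-\rho/\beta_{s+1})^{-1}\big(\rms{\chi_s}+20\he\big).
\]
We have $\prod_{s\ge1}(1-\rho/\beta_s)\ge1-\frac13\sum_{s\ge1}2^{-s}=\frac23$ and $S\he\le\eta$.
Hence $\rms{\chi_S}\le\frac32\rms{\chi_0}+30\eta$.

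\medskip\noindent\emph{Step 3: the last step.}
Write $\beta=\beta_S$, $w=w_{S+1}$, $\hat w=\hat w_S$, $y=y^{\rm out}$ and
$E:=\|\bar G-\nabla F(w)\|$. Then $\rms E\le\he+l/\sqrt{K'}\le2\he$. By Lemma~\ref{lem:lme} and the
choice of $S$, the gradient $\nabla F$ is $\beta$-Lipschitz on $\cY$. Since
$\chi_S-\nabla F(\hat w)\in\partial\varphi(\hat w)$, we have
\[
\hat w=\Prox_{\varphi/\beta}\big(\hat w+(\chi_S-\nabla F(\hat w))/\beta\big).
\]
The proximal mapping is nonexpansive, so $\beta\|y-\hat w\|\le2\beta\|w-\hat w\|+E+\|\chi_S\|$.
Moreover, $\nabla F(y)-\bar G-\beta(y-w)\in\partial\tg(y)$. Therefore
\[
\dist(0,\partial\tg(y))\le2\beta\|y-w\|+E\le6\beta\|w-\hat w\|+3E+2\|\chi_S\| .
\]
The $L^2$ norm of the right side is at most $36\he+3\rms{\chi_0}+60\eta$. The lemma follows, because
$\he\le\eta$ and $\chi_0=3\rho(w_0-P_{3\rho}(w_0))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
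\emph{Accuracy.} Sum Lemma~\ref{lem:descent} over $t<T$ and insert Lemma~\ref{lem:track}. The term
$\frac\rho2\sum_t\EE\|c_{t+1}-c_t\|^2$ is finite and appears on both sides, so it cancels. By
Lemma~\ref{lem:model}(a), $\hg(c_0)-\min\hg\le\Delta+3\eta^2/\rho$. Hence
\[
\EE\Gamma_\tau\le\frac2T\Big(\Delta+\frac{3\eta^2}\rho\Big)+\frac{305\eta^2}\rho
\le\frac{313\eta^2}\rho .
\]
The function $\tg+\frac{3\rho}2\|\cdot-c_t\|^2$ is $2\rho$-strongly convex. With
Lemma~\ref{lem:model}(a) and~(b), this gives
\[
\Gamma_t+\frac{3\eta^2}\rho\ge\tg(c_t)-\min_y\Big\{\tg(y)+\frac{3\rho}2\|y-c_t\|^2\Big\}
\ge\rho\|c_t-P_{3\rho}(c_t)\|^2 .
\]
Thus $\rho\rms{c_\tau-P_{3\rho}(c_\tau)}\le\sqrt{316}\,\eta\le18\eta$. Lemma~\ref{lem:polish} now
gives $\rms{\dist(0,\partial\tg(y^{\rm out}))}\le258\eta\le\epsilon$.

\medskip\noindent\emph{Counts.} We have $T=O(\bar T)$, $2^p=O(l/\epsilon)$, $N=\tO(H)$ and
$W=\tO(l\sqrt H)$. By the minimality of $R$,
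\[
K\le\max\Big\{4,\frac{48\,l}{\sqrt{\rho\nu}}\Big\},\qquad\text{where}\quad
\frac1{\sqrt{\rho\nu}}=\min\Big\{\frac1{\sqrt{\rho\mu}},\frac{\sqrt H}\eta\Big\}.
\]
In particular, $R=\tO(1)$. Samples are drawn in three places.
\begin{enumerate}
\item The batches $\cD_t$. At most $T2^{-j}$ indices $t<T$ have level $j<p$, and at most $T2^{-p}+1$
have level $p$. The batches thus contain at most
\[
NT2^{p+1}+N4^p=\tO\big(H\bar Tl/\epsilon+Hl^2/\epsilon^2\big)
\]
samples. Each of these samples is evaluated at most twice.
\item The pools. The estimator $\cR_r$ has accuracy $2^{R-r}\eta$ and budget $Q_r=\tO(T4^{R-r})$. By
Theorem~\ref{thm:reuse}, it uses $\tO(2^{r-R}\sqrt{H\bar T}\,l^2/\epsilon^2)$ samples and
$\tO(\sqrt H\,\bar Tl^2/\epsilon^2)$ evaluations. There are $R+1$ estimators.
\item Phase II. It uses $(S+2)K'=\tO(l^2/\epsilon^2)$ samples and evaluations, and at most as many
iterations.
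\end{enumerate}
Phase I performs $TK$ iterations. Adding these counts and using $\epsilon\le l$ gives the stated
bounds. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
(a) This is Theorem~\ref{thm:main} with $\mu=\epsilon$.

(b) Restricting the maximum to the $M'$ centers lowers it by at most $\omega/2$. The LME lowers it
further by at most $\mu\log M'\le\omega/2$. Hence $0\le g-\tg\le\omega$ on $\cY$. The rest is a
variant of the conversion argument of \citet{liu2025}.

Let $y=y^{\rm out}$, and let $\chi$ be the shortest vector in $\partial\tg(y)$. By
Theorem~\ref{thm:main}, $\rms\chi\le\epsilon/2$. For all $u$,
\[
g(u)\ge\tg(u)\ge g(y)-\omega+\ip\chi{u-y}-\tfrac\rho2\|u-y\|^2 .
\]
Let $y'$ minimize the strongly convex function $u\mapsto g(u)-\ip\chi{u-y}+\rho\|u-y\|^2$. The
minimum is at most $g(y)$. By the last display, it is at least $g(y)-\omega+\frac\rho2\|y'-y\|^2$.
Thus $\|y'-y\|\le\sqrt{2\omega/\rho}\le\delta$. The optimality condition gives
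$\chi-2\rho(y'-y)\in\partial g(y')$, so
\[
\dist(0,\partial^\delta g(y))\le\dist(0,\partial g(y'))\le\|\chi\|+2\sqrt{2\rho\omega}
\le\|\chi\|+\epsilon/2 .
\]
Taking $L^2$ norms proves the stationarity claims. The counts follow from Theorem~\ref{thm:main},
since $H$ does not depend on $\delta$ and $\log(1/\mu)$ grows logarithmically in $1/\omega$.

Finally, let $\delta\le\epsilon/\rho$. Apply \eqref{eq:pert} with $h=g$, $v=y'$, $w=y$ and
$\beta=2\rho$. This gives
$\rms{\nabla g_{1/(2\rho)}(y)}\le2(\epsilon+4\rho\delta)\le10\epsilon$. \qed

\end{document}
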